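# ProxSkip with Linear Speedup for Stochastic Variational Inequalities: Minimax-Optimal Communication and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Loizou [17] analyzed ProxSkip for regularized variational inequality problems (VIPs) with a $\mu$-quasi-strongly monotone, $\ell$-star-cocoercive operator and an $L$-expected cocoercive oracle. In federated learning (FL), their communication bound grows with the noise level $\sigma$, and their sample bound does not improve with the number of clients $n$.

This work obtains accelerated communication and linear speedup together, under the same assumptions, by evaluating each sample at no more than two points. For arbitrarily heterogeneous clients, accuracy $\epsilon$ takes $\mathcal O(\sqrt{\ell/\mu}\,\ln\frac1\epsilon)$ rounds and $\mathcal O(\frac L\mu\ln\frac1\epsilon+\frac{\sigma^2}{n\mu^2\epsilon})$ oracle calls per client. The constant in the last term can be brought arbitrarily close to its optimal value, one. We also determine the minimax error for every budget of rounds and oracle calls, up to absolute constants in the prefactors and exponent.

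## 1. Introduction

Variational inequalities give a common description of minimization, minimax problems and games. We study the regularized VIP of finding $x^*\in\mathbb R^d$ with

$$\langle F(x^*),x-x^*\rangle+R(x)-R(x^*)\ge0\qquad\forall x\in\mathbb R^d.\tag{1}$$

The operator $F(x)=\mathbb E\,g(x;\xi)$ is available through samples. The regularizer is available through
$$\mathbf{prox}_{\eta R}(x)=\operatorname{argmin}_z\{R(z)+\|z-x\|^2/(2\eta)\}.$$
We count the two kinds of calls separately, because in FL a proximal call is a communication round.

ProxSkip [10] saves proximal calls by making them at random times. Its extension to (1) in [17, Theorem 1 and Corollary 2] reaches mean squared error $\epsilon$ with

$$\mathcal O\Big(\Big(\frac L\mu+\frac{\sigma^2}{\mu^2\epsilon}\Big)\ln\frac1\epsilon\Big)\text{ oracle calls and }\mathcal O\Big(\sqrt{\frac L\mu+\frac{\sigma^2}{\mu^2\epsilon}}\,\ln\frac1\epsilon\Big)\text{ proximal calls.}\tag{2}$$

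The later unified analysis [16] gives the same bounds for this oracle. In FL, (2) asks each client for as many samples as it would need alone. Minibatch methods divide the noise term by $n$, but under these assumptions they lose the square root in the number of rounds. We show that both gains can be had at once.

**Main Contributions**

- We propose StreamSkip-VIP. It needs $\mathcal O(\sqrt{\ell/\mu}\ln\frac1\epsilon)$ proximal calls at every noise level. Its statistical term has no logarithm and involves only the noise that $\partial R(x^*)$ cannot absorb (Theorem 1 and Corollary 2).
- In FL, the unabsorbed variance is $\sigma^2/n$. This gives accelerated communication with full linear speedup and no dependence on heterogeneity (Theorem 3).
- We prove matching lower bounds for all randomized protocols, even those that reuse samples without limit. This determines the whole trade-off between rounds and oracle calls (Theorem 4).

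## 2. Preliminaries

We keep the assumptions of [17]. Write $D(x)\triangleq\langle F(x)-F(x^*),x-x^*\rangle$.

**Assumption 1 (Main Settings)** *The function $R$ is proper, lower semicontinuous and convex. Problem (1) has a solution $x^*$, and there are $\mu,\ell>0$ such that for all $x$,*

$$\mu\|x-x^*\|^2\le D(x),\qquad\|F(x)-F(x^*)\|^2\le\ell D(x).\tag{3}$$

**Assumption 2 (Expected Cocoercivity)** *The oracle is unbiased, $\mathbb E\|g(x^*;\xi)-F(x^*)\|^2\le\sigma^2$, and for all $x$,*

$$\mathbb E\|g(x;\xi)-g(x^*;\xi)\|^2\le LD(x).\tag{4}$$

Neither monotonicity nor continuity is required. By Jensen's inequality we may take $\ell\le L$. By Cauchy–Schwarz, $D(x)\le\ell\|x-x^*\|^2$, so $\kappa\triangleq\ell/\mu\ge1$.

Problem (1) says that $F(x^*)$ lies in the closed convex set $\mathcal C\triangleq-\partial R(x^*)$. For independent samples $\xi_j$, define

$$\Psi(B)\triangleq\mathbb E\operatorname{dist}^2\Big(\frac1B\sum_{j=1}^Bg(x^*;\xi_j),\ \mathcal C\Big).$$

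An *effective variance* is a number $\sigma_R^2$ such that $\Psi(B)\le\sigma_R^2/B$ for all $B\ge1$. The choice $\sigma_R^2=\sigma^2$ is always valid, but much smaller values can be. For example, let $R=\|\cdot\|_1$ and suppose $|g_j(x^*;\xi)|\le1$ off the support of $x^*$. Then only the variance on the support counts.

## 3. Algorithm: StreamSkip-VIP

The method repeats the following epoch, starting each one at the output of the previous one.

**Algorithm 1** One epoch of StreamSkip-VIP

**Input:** point $w$, parameter $\alpha\in(0,\frac1{24}]$, horizon $H>0$, batch size $B$.

1. Set $M=\lceil LH/\alpha\rceil$, $\gamma=H/M$, $\eta=\sqrt{\alpha H/\ell}$ and $p=\gamma/\eta$.
2. Let $v$ be the average of $g(w;\xi)$ over $B$ new samples. Set $x_0=w$ and $h_0=v$.
3. Draw $\tau$ uniformly from $\{0,\dots,M-1\}$.
4. For $t=0,\dots,\tau-1$:
   - Draw a new sample $\xi_t$ and set $G_t=g(x_t;\xi_t)-g(w;\xi_t)+v$.
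   - Set $\hat x_{t+1}=x_t-\gamma(G_t-h_t)$.
   - With probability $p$, set $x_{t+1}=\mathbf{prox}_{\eta R}(\hat x_{t+1}-\eta h_t)$. Otherwise set $x_{t+1}=\hat x_{t+1}$.
   - Set $h_{t+1}=h_t+(x_{t+1}-\hat x_{t+1})/\eta$.

**Output:** $w^+=x_\tau$.

Since $\gamma\le H$ and $\gamma\le\alpha/L$, we have $p\le1$. An epoch costs at most

$$B+2LH/\alpha\ \text{ oracle calls and }\ \tfrac12\sqrt{\ell H/\alpha}\ \text{ expected proximal calls.}\tag{5}$$

The inner loop is ProxSkip [10, 17]. The estimator is SVRG [6] in the streaming form of Frostig et al. [4]. For finite sums, ProxSkip has been combined with SVRG in [8, 16].

The new step is in the analysis. The error $v-F(w)$ stays fixed during an epoch, so the control variate can cancel part of it. We therefore compare $h_t$ with a random element of $\mathcal C$ chosen after $v$ is drawn, instead of with $F(x^*)$.

### 3.1. Convergence Analysis

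Part (a) below gives the contraction. Part (b) is used for a warm-up that keeps $\kappa$ out of the logarithm.

**Theorem 1 (Convergence of StreamSkip-VIP)** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following for every $w$.*

*(a) If $H=1/(\alpha\mu)$ and $B\ge L/(\alpha^2\mu)$, then*

$$\mathbb ED(w^+)\le12\alpha\,D(w)+(1+12\alpha)\frac{\Psi(B)}\mu .$$

*(b) If $H\ge1/\ell$ and $B\ge LH/\alpha^2$, then*

$$\max\big\{\mathbb E\|w^+-x^*\|^2,\ H\,\mathbb ED(w^+)\big\}\le e^\alpha\Big(\|w-x^*\|^2+9\alpha HD(w)+\frac{4H^2}\alpha\Psi(B)\Big).$$

Appendix B contains the proof. Appendix C gives an explicit schedule of epochs with the following complexity.

**Corollary 2** *Let Assumptions 1 and 2 hold. Suppose the initial point is within squared distance $\Delta$ of $x^*$, and let $0<\epsilon\le\Delta$ and $\delta\in(0,\frac12]$. StreamSkip-VIP returns $x$ with $\mathbb E\|x-x^*\|^2\le\mathbb ED(x)/\mu\le\epsilon$ using*

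$$\mathcal O\Big(\frac{\sqrt\kappa}\delta\ln\frac{e\Delta}\epsilon\Big)\text{ expected proximal calls and }\ \mathcal O\Big(\frac L{\delta^2\mu}\ln\frac{e\Delta}\epsilon\Big)+c_\delta\frac{\sigma_R^2}{\mu^2\epsilon}\text{ oracle calls.}$$

*The hidden constants are absolute, and $c_\delta=3\delta+\frac{1+\delta}{(1-\delta)(1-\sqrt\delta)^2}$ tends to $1$ as $\delta\to0$.*

**Fully absorbed noise:** If $g(x^*;\xi)\in\mathcal C$ almost surely, then $\sigma_R=0$. Both costs are then logarithmic in $1/\epsilon$ even when $\sigma>0$, whereas both bounds in (2) are polynomial.

## 4. Connection with Federated Learning

Client $i\in\{1,\dots,n\}$ holds $f_i(z)=\mathbb E\,g_i(z;\xi_i)$, and different clients sample independently. The goal is a point $z^*$ with $\sum_if_i(z^*)=0$. All clients start at the origin. We use the setting of [16, Section 4].

**Assumption 3 (Federated Setting)** *Each pair $(f_i,g_i)$ satisfies (3) and (4) around $z^*$, with $D_i(z)=\langle f_i(z)-f_i(z^*),z-z^*\rangle$. Moreover, $\|z^*\|^2\le\Delta$ and*
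$$\frac1n\sum_i\mathbb E\|g_i(z^*;\xi_i)-f_i(z^*)\|^2\le\sigma^2.$$

The vectors $f_i(z^*)$ may be arbitrarily large.

Equip $(\mathbb R^d)^n$ with the inner product $\frac1n\sum_i\langle x_i,y_i\rangle$. Let $F(x)=(f_i(x_i))_i$, and let $R$ be the indicator of $\{x_1=\dots=x_n\}$. Assumptions 1 and 2 then hold with $x^*=(z^*,\dots,z^*)$, and the proximal operator averages the blocks.

Here $\mathcal C=\{y:\sum_iy_i=0\}$, so $\operatorname{dist}(y,\mathcal C)=\|\frac1n\sum_iy_i\|$. Independence of the clients gives

$$\Psi(B)\le\frac{\sigma^2}{nB}.\tag{6}$$

### 4.1. Algorithm: StreamSkip-VIP-FL

In this space Algorithm 1 takes the following form. The coins and $\tau$ come from a shared seed.

**Algorithm 2** One epoch of StreamSkip-VIP-FL at client $i$

1. Let $v_i$ be the average of $g_i(w_i;\xi)$ over $B$ new samples. Set $x_i=w_i$ and $h_i=v_i$.
2. Repeat $\tau$ times, each time with a new sample $\xi$:
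   - Set $\hat x_i=x_i-\gamma\big(g_i(x_i;\xi)-g_i(w_i;\xi)+v_i-h_i\big)$.
   - With probability $p$, communicate and set $x_i=\frac1n\sum_j(\hat x_j-\eta h_j)$. Otherwise set $x_i=\hat x_i$.
   - Set $h_i\leftarrow h_i+(x_i-\hat x_i)/\eta$.
3. Set $w_i\leftarrow x_i$.

After the last epoch, one more round computes $\hat z=\frac1n\sum_iw_i$.

### 4.2. Convergence Analysis

From now on, an *iteration* means one oracle call per client. Corollary 2, (6) and Jensen's inequality give the next result.

**Theorem 3 (Complexity of StreamSkip-VIP-FL)** *Let Assumption 3 hold and $0<\epsilon\le\Delta$. With $\delta=\frac12$, StreamSkip-VIP-FL attains $\mathbb E\|\hat z-z^*\|^2\le\epsilon$ with*

- *iteration complexity $\displaystyle\mathcal O\Big(\frac L\mu\ln\frac{e\Delta}\epsilon+\frac{\sigma^2}{n\mu^2\epsilon}\Big)$,*
- *expected communication complexity $\displaystyle\mathcal O\Big(\sqrt{\frac\ell\mu}\,\ln\frac{e\Delta}\epsilon\Big)$.*

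*For general $\delta$, the bounds of Corollary 2 hold with $\sigma_R^2=\sigma^2/n$.*

To state optimality, we define an *$(N,T)$-protocol* by the following rules.

- It runs $T\ge1$ iterations. In each call, a client chooses a point and either a new sample or one it used earlier. It observes the oracle's answer.
- A client sees its own past calls and answers, and all those made before the latest round. Its choices are measurable functions of this information, the past round times and a shared random seed.
- Rounds take place between iterations, and their timing may depend on all calls so far. Their expected number is at most $N$ on every instance.
- The output $\hat z$ may depend on all calls.

Let $\mathcal E(N,T)=\sup_d\inf_{\text{protocols}}\sup_{\text{instances}}\mathbb E\|\hat z-z^*\|^2$, where the instances are those in $\mathbb R^d$ satisfying Assumption 3.

**Theorem 4 (Minimax Error)** *Let $n\ge2$, $L\ge\ell$ and $\kappa\ge324$, and put*

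$$\Lambda=\min\Big\{\frac N{\sqrt\kappa},\ \ \frac N\kappa+\frac{\mu T}L,\ \ \frac T\kappa,\ \ \frac{n\mu T}L\Big\},\qquad\Sigma=\min\Big\{\Delta,\frac{\sigma^2}{n\mu^2T}\Big\}.$$

*There are absolute constants $c,C>0$ such that*

$$c\,\big(\Delta e^{-C\Lambda}+\Sigma\big)\le\mathcal E(N,T)\le C\,\big(\Delta e^{-c\Lambda}+\Sigma\big).$$

*Moreover, $\mathcal E(N,T)\le\epsilon$ requires $T\ge\frac{\sigma^2}{n\mu^2}\big(\frac1\epsilon-\frac1\Delta\big)$.*

The proof is in Appendix D. For small $\epsilon/\Delta$, write $\mathsf l=\ln(\Delta/\epsilon)$. Up to absolute constants in the thresholds, there are three regimes.

1. With fewer than $\sqrt\kappa\,\mathsf l$ rounds, no number of iterations suffices.
2. With between $\sqrt\kappa\,\mathsf l$ and $\kappa\mathsf l$ rounds, the iteration complexity in Theorem 3 is optimal. Extra rounds in this range save at most a constant factor.
3. With more than $\kappa\mathsf l$ rounds, the optimal iteration complexity is $\Theta\big((\kappa+\frac L{n\mu})\mathsf l+\frac{\sigma^2}{n\mu^2\epsilon}\big)$.

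Theorem 3 cannot be obtained without evaluating samples twice. Obstructions of this kind are known for other problem classes ([13] and [11, Theorem 4.3]). Appendix E checks one for ours.

**Proposition 5** *In the setting of Theorem 4, protocols that never reuse a sample have minimax error at least $c\min\{\Delta,\sigma^2/(\mu^2T)\}\,e^{-CN/\kappa}$.*

**Comparison with Existing Literature** Table 1 lists guarantees under Assumption 3. Its second row applies (2) to minibatches of size $\lceil L/\ell+\sigma^2/(\mu\ell\epsilon)\rceil$. That removes the noise from the round count but gives no speedup in $n$.

| Algorithm | # Communication | # Iteration |
|---|---|---|
| ProxSkip-VIP-FL [16, 17] | $\tilde{\mathcal O}\big(\sqrt{\frac L\mu+\frac{\sigma^2}{\mu^2\epsilon}}\big)$ | $\tilde{\mathcal O}\big(\frac L\mu+\frac{\sigma^2}{\mu^2\epsilon}\big)$ |
| The same with minibatches | $\tilde{\mathcal O}(\sqrt\kappa)$ | $\tilde{\mathcal O}\big(\frac L\mu+\frac{\sigma^2}{\mu^2\epsilon}\big)$ |
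| Minibatch descent-ascent (Lemma 7) | $\mathcal O(\kappa\mathsf l)$ | $\mathcal O\big((\kappa+\frac L{n\mu})\mathsf l+\frac{\sigma^2}{n\mu^2\epsilon}\big)$ |
| **Ours (Theorem 3)** | $\mathcal O(\sqrt\kappa\,\mathsf l)$ | $\mathcal O\big(\frac L\mu\mathsf l+\frac{\sigma^2}{n\mu^2\epsilon}\big)$ |
| **Lower bound for $N\le c\kappa\mathsf l$ (Theorem 4)** | $\Omega(\sqrt\kappa\,\mathsf l)$ | $\Omega\big(\frac L\mu\mathsf l+\frac{\sigma^2}{n\mu^2\epsilon}\big)$ |

Table 1: Complexities of heterogeneous federated VIPs. $\tilde{\mathcal O}$ hides a logarithmic factor.

Other results use more structure.

- *Finite sums.* The variance-reduced method of [16] needs exact evaluations of the full local operators.
- *Minimization.* Guo et al. [5] prove linear speedup for ProxSkip, with a stepsize restriction that gives up acceleration. Accelerated minibatch SGD has both properties for strongly convex functions [14]. The term $T/\kappa$ in Theorem 4 rules out that kind of acceleration here.
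- *Linear operators.* Mangold et al. [9] obtain linear speedup with control variates.
- *Strongly monotone, $L'$-Lipschitz clients with bounded variance.* Minibatch extragradient [3] has linear speedup with $\tilde{\mathcal O}(L'/\mu)$ rounds. Since one can take $\ell\le L'^2/\mu$, our round bound is never worse, and it is quadratically better when $\ell\approx L'$. Extragradient can need fewer iterations when $\ell\gg L'$.
- *Identical clients.* Novoselov et al. [11] give nearly tight rates for monotone VIPs with fresh samples, and leave heterogeneous clients open.

The value of sample reuse in distributed minimization is studied in [12, 15]. Khamaru [7] gives variance-reduced bounds that adapt to the constraint geometry in minimization. We know of no earlier result giving both bounds of Theorem 3 under Assumption 3.

## 5. Example and Limitations

Take $L=\ell$ and $\sigma^2/(\mu^2\epsilon)=n\kappa$, and ignore logarithms. The pair (rounds, iterations) is $(\sqrt{n\kappa},\,n\kappa)$ for (2) and $(\kappa,\,\kappa)$ for minibatch descent-ascent. Theorem 3 gives $(\sqrt\kappa,\,\kappa)$.

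The schedule uses the problem parameters, its constants are not optimized, and we report no experiments. The instances behind the exponent $\Lambda$ are high-dimensional and discontinuous, as the assumptions allow. We do not claim that this exponent is optimal for smaller classes.

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[2] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] A. Beznosikov, V. Samokhin, and A. Gasnikov. Distributed saddle-point problems: Lower bounds, optimal and robust algorithms. arXiv:2010.13112.

[4] R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[5] L. Guo, S. Alghunaim, K. Yuan, L. Condat, and J. Cao. Achieving linear speedup with ProxSkip in distributed stochastic optimization. arXiv:2310.07983.

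[6] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[7] K. Khamaru. Stochastic optimization with constraints: A non-asymptotic instance-dependent analysis. arXiv:2404.00042.

[8] G. Malinovsky, K. Yi, and P. Richtárik. Variance reduced ProxSkip: Algorithm, theory and application to federated learning. *NeurIPS*, 2022.

[9] P. Mangold, S. Samsonov, S. Labbi, I. Levin, R. Alami, A. Naumov, and E. Moulines. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. arXiv:2402.04114.

[10] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

[11] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641.

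[12] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.

[13] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[14] B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.

[15] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[16] S. Zhang, S. Choudhury, S. Stich, and N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: Unified analysis and local updates. *ICLR*, 2024.

[17] S. Zhang and N. Loizou. ProxSkip for stochastic variational inequalities: A federated learning algorithm for provable communication acceleration. *OPT Workshop*, 2022.

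# Supplementary Material

## Appendix A. Useful Lemmas

The first lemma is the one-step inequality of [10, 17]. We repeat its proof because we need it for every element of $\mathcal C$.

**Lemma 6** *Let $h^*\in\mathcal C$ and $V_t=\|x_t-x^*\|^2+\eta^2\|h_t-h^*\|^2$. In expectation over the coin at step $t$,*

$$\mathbb EV_{t+1}\le\|x_t-x^*-\gamma(G_t-h^*)\|^2+\eta^2\|h_t-h^*\|^2.$$

**Proof** Write $P=\mathbf{prox}_{\eta R}$, $y=\hat x_{t+1}-\eta h_t$ and $y^*=x^*-\eta h^*$. Since $-h^*\in\partial R(x^*)$, we have $P(y^*)=x^*$.

If the proximal step is taken, then $x_{t+1}=P(y)$ and $\eta h_{t+1}=P(y)-y$. Firm nonexpansivity of $P$ [2] gives

$$V_{t+1}=\|P(y)-P(y^*)\|^2+\|(P(y)-y)-(P(y^*)-y^*)\|^2\le\|y-y^*\|^2.$$

Otherwise $V_{t+1}=\|\hat x_{t+1}-x^*\|^2+\eta^2\|h_t-h^*\|^2$. Using $p\eta=\gamma$,

$$\begin{aligned}\mathbb EV_{t+1}&\le\|\hat x_{t+1}-x^*\|^2-2\gamma\langle\hat x_{t+1}-x^*,h_t-h^*\rangle+\eta^2\|h_t-h^*\|^2\\&\le\|\hat x_{t+1}-x^*-\gamma(h_t-h^*)\|^2+\eta^2\|h_t-h^*\|^2.\end{aligned}$$

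Substituting the definition of $\hat x_{t+1}$ finishes the proof. ■

The next lemma is the standard minibatch bound.

**Lemma 7** *Let Assumption 3 hold. From a common point with mean squared error at most $\Delta'$, error $\epsilon\le\Delta'$ can be reached in $\mathcal O(\kappa\ln\frac{e\Delta'}\epsilon)$ rounds and $\mathcal O\big((\kappa+\frac L{n\mu})\ln\frac{e\Delta'}\epsilon+\frac{\sigma^2}{n\mu^2\epsilon}\big)$ iterations.*

**Proof** Let $\bar g$ average $b\ge L/(n\ell)$ calls per client at $z$, and let $\bar D=\frac1n\sum_iD_i(z)$. Then $\langle\mathbb E\bar g,z-z^*\rangle=\bar D$ and

$$\mathbb E\|\bar g\|^2\le\ell\bar D+\frac{2(L\bar D+\sigma^2)}{nb}\le3\ell\bar D+\frac{2\sigma^2}{nb}.$$

Hence $z^+=z-\bar g/(3\ell)$ satisfies
$$\mathbb E\|z^+-z^*\|^2\le\Big(1-\frac1{3\kappa}\Big)\|z-z^*\|^2+\frac{2\sigma^2}{9\ell^2nb}.$$
So a stage of $\lceil5\kappa\rceil$ rounds turns error $E$ into at most $\frac E4+\frac{2\sigma^2}{3n\mu\ell b}$.

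Run stages $s=1,\dots,S$, with $S=\lceil\log_4(2\Delta'/\epsilon)\rceil$ and $b_s=\lceil\frac L{n\ell}+2^{s-S}\frac{3\sigma^2}{n\mu\ell\epsilon}\rceil$. The final error is at most $\frac\epsilon2+\frac{2\epsilon}9\sum_{j\ge0}2^{-j}\le\epsilon$. The costs $S\lceil5\kappa\rceil$ and $\lceil5\kappa\rceil\sum_sb_s$ have the stated orders. ■

**Lemma 8** *Fix $s,\varepsilon>0$ and $K$. Suppose that, conditionally on data that determine $y\in\mathbb R^d$, the vector $\zeta$ is either $\mathcal N(0,s^2I/d)$ or uniform on the sphere of radius $s$ in a subspace of codimension at most $K$. Then, with probability $1-\mathcal O(1/d)$ uniformly in $y$,*

$$|\langle y,\zeta\rangle|\le\varepsilon\|y\|\qquad\text{and}\qquad\|y-\zeta\|^2\ge(1-\varepsilon)s^2.$$

**Proof** Let $\omega=\langle y/\|y\|,\zeta\rangle$, with $\omega=0$ if $y=0$. We have $\mathbb E\|\zeta\|^2=s^2$, and both $\mathbb E\omega^2$ and $\operatorname{Var}\|\zeta\|^2$ are $\mathcal O(1/d)$. Apply Chebyshev's inequality and $\|y-\zeta\|^2\ge\|\zeta\|^2-\omega^2$. ■

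## Appendix B. Proof of Theorem 1

**Proof** Let $h^*$ be the projection of $F(x^*)+v-F(w)$ onto $\mathcal C$, and set

$$r=F(x^*)+v-F(w)-h^*.$$

Let $v^*$ be the average of $g(x^*;\xi)$ over the samples that define $v$. The distance to $\mathcal C$ is 1-Lipschitz, so

$$\|r\|\le\operatorname{dist}(v^*,\mathcal C)+\|v-v^*-F(w)+F(x^*)\|.$$

The last vector averages $B$ independent centered terms. By (4), each has second moment at most $LD(w)$. Thus, for every $\theta>0$,

$$\mathbb E\|r\|^2\le(1+\theta)\Big(\Psi(B)+\frac{LD(w)}{\theta B}\Big).\tag{7}$$

Now condition on the batch, which fixes $h^*$ and $r$. For the analysis, let the inner loop run for $M$ steps. Define $V_t$ as in Lemma 6. Since $h_0-h^*=F(w)-F(x^*)+r$, (3) gives

$$V_0\le\|w-x^*\|^2+2\alpha HD(w)+\frac{2\alpha H}\ell\|r\|^2.\tag{8}$$

Next decompose

$$G_t-h^*=\big[g(x_t;\xi_t)-g(x^*;\xi_t)\big]-\big[g(w;\xi_t)-g(x^*;\xi_t)-F(w)+F(x^*)\big]+r.$$

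Given the past, this vector has mean $F(x_t)-F(x^*)+r$. Its second moment is at most $3LD(x_t)+3LD(w)+3\|r\|^2$.

For any $\nu>0$ we have $-2\langle r,x_t-x^*\rangle\le\nu\|x_t-x^*\|^2+\|r\|^2/\nu$. Lemma 6 and $\gamma L\le\alpha$ therefore yield

$$\begin{aligned}\mathbb EV_{t+1}\le{}&\mathbb EV_t-\gamma(2-3\alpha)\mathbb ED(x_t)+\gamma\nu\,\mathbb E\|x_t-x^*\|^2\\&+3\alpha\gamma D(w)+\gamma\Big(\frac1\nu+\frac{3\alpha}L\Big)\|r\|^2.\end{aligned}\tag{9}$$

Also, $\gamma\sum_{t<M}\mathbb ED(x_t)=H\,\mathbb ED(w^+)$, because $\tau$ is uniform and independent.

*(a)* Take $\nu=\mu$ and use $\mu\|x_t-x^*\|^2\le D(x_t)$. Sum (9) over $t<M$, insert (8), and use $\|w-x^*\|^2\le D(w)/\mu=\alpha HD(w)$. Dividing by $H$ and averaging over the batch gives

$$(1-3\alpha)\mathbb ED(w^+)\le6\alpha D(w)+\frac{1+5\alpha}\mu\,\mathbb E\|r\|^2.$$

By (7) with $\theta=\alpha$, we have $\mathbb E\|r\|^2\le(1+\alpha)(\Psi(B)+\alpha\mu D(w))$. For $\alpha\le\frac1{24}$,

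$$\frac{(1+5\alpha)(1+\alpha)}{1-3\alpha}\le1+12\alpha,\qquad\frac{6\alpha}{1-3\alpha}+\alpha(1+12\alpha)\le12\alpha.$$

This proves (a).

*(b)* Take $\nu=\alpha/H$, so that $\gamma\nu=\alpha/M$. Put $U_t=\mathbb EV_t+\gamma\sum_{s<t}\mathbb ED(x_s)$, and let $Q$ be the second line of (9). Then $U_{t+1}\le(1+\alpha/M)U_t+Q$. Hence $U_t\le e^\alpha(V_0+MQ)$ for all $t\le M$.

Since $1/L\le1/\ell\le H$ and $5\alpha\le1/\alpha$, (8) gives

$$V_0+MQ\le\|w-x^*\|^2+5\alpha HD(w)+\frac{2H^2}\alpha\|r\|^2.$$

By (7) with $\theta=1$, we have $\mathbb E\|r\|^2\le2\Psi(B)+2\alpha^2D(w)/H$. Finally, $U_t\ge\mathbb E\|x_t-x^*\|^2$ and $U_M\ge H\,\mathbb ED(w^+)$. Averaging over the batch and $\tau$ proves (b). ■

## Appendix C. Proof of Corollary 2

**Proof** *Warm-up.* Set $J=\lfloor\log_8\kappa\rfloor$ and $W=150^2L/\mu+\delta\sigma_R^2/(\mu^2\epsilon)$. For $j=J,J-1,\dots,0$, run an epoch with

$$\alpha_j=\frac{2^{-j}}{150},\qquad H_j=\frac{8^{-j}}\mu,\qquad B_j=\lceil2^{-j}W\rceil.$$

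These parameters satisfy the conditions of Theorem 1(b).

Let $\Phi_j=\max\{\mathbb E\|w-x^*\|^2,\ H_j\mathbb ED(w)\}$, where $w$ is the output of epoch $j$. Define $\Phi_{J+1}$ in the same way at the initial point. Since $H_{J+1}<1/\ell$, we have $\Phi_{J+1}\le\Delta$. Theorem 1(b) and $H_j=8H_{j+1}$ give

$$\Phi_j\le e^{73\alpha_j}\Big(\Phi_{j+1}+600\cdot16^{-j}\frac{\sigma_R^2}{\mu^2W}\Big).$$

As $73\sum_j\alpha_j<1$, the warm-up ends at a point $w_0$ with

$$\mathbb ED(w_0)/\mu\le e\,(\Delta+640\epsilon/\delta)\le2^{11}\Delta/\delta.$$

By (5), it uses at most $2W+(J+1)+400L/\mu\le3W$ oracle calls and $\sqrt{150\kappa}$ expected proximal calls.

*Main epochs.* Set

$$\alpha=\frac\delta{12},\qquad S=\Big\lceil\log_2\frac\Delta\epsilon\Big\rceil+13,\qquad\beta=\frac{1+\delta}{(1-\delta)(1-\sqrt\delta)}\cdot\frac{\sigma_R^2}{\mu^2\epsilon}.$$

For $s=1,\dots,S$, run an epoch with $H=1/(\alpha\mu)$ and batch size $B'_s=\lceil L/(\alpha^2\mu)+\delta^{(S-s)/2}\beta\rceil$. Call its output $w_s$. Theorem 1(a) gives

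$$\frac{\mathbb ED(w_S)}\mu\le2^{11}\delta^{S-1}\Delta+\frac{1+\delta}{\mu^2}\sum_{s=1}^S\delta^{S-s}\frac{\sigma_R^2}{B'_s}\le\delta\epsilon+(1-\delta)\epsilon=\epsilon.$$

By (5), these epochs use at most $6S\sqrt\kappa/\delta$ expected proximal calls and
$$S\Big(\frac{3L}{\alpha^2\mu}+1\Big)+\frac\beta{1-\sqrt\delta}$$
oracle calls. Adding the cost of the warm-up gives the claim. ■

## Appendix D. Proof of Theorem 4

### D.1. Upper bound

Let $C_0$ bound the constants in Theorem 3 and Lemma 7. Define

$$\Lambda_1=\min\Big\{\frac N{\sqrt\kappa},\frac{\mu T}L\Big\},\qquad\Lambda_2=\min\Big\{\frac N\kappa,\frac T\kappa,\frac{n\mu T}L\Big\}.$$

Each of the six possible values of $\Lambda_1+\Lambda_2$ is at least $\Lambda$. Put $\epsilon_0=\Delta$ and

$$\epsilon_j=\epsilon_{j-1}\,e^{1-\Lambda_j/(8C_0)}+\frac{4C_0\sigma^2}{n\mu^2T},\qquad j=1,2.$$

Use Theorem 3 to reach error $\epsilon_1$, and then Lemma 7 to reach $\epsilon_2$. Skip phase $j$ if $\epsilon_j>\epsilon_{j-1}$. Since $\ln(e\epsilon_{j-1}/\epsilon_j)\le\Lambda_j/(8C_0)$, each phase takes at most $N/2$ expected rounds and $T/2$ iterations. Moreover,

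$$\epsilon_2\le e^2\Delta e^{-\Lambda/(8C_0)}+4(1+e)C_0\frac{\sigma^2}{n\mu^2T}.$$

If $\sigma^2/(n\mu^2T)>\Delta$, output $0$ instead. This proves the upper bound.

### D.2. Framework for the lower bounds

As in [13, 15], we hide the solution along random directions $u_1,\dots,u_K$. For $q\in(0,1)$, set

$$a_k=q^{k-1}\sqrt{(1-q^2)\Delta/2},\qquad y_k=\sum_{j\le k}a_ju_j,\qquad z^*=y_K.$$

In D.3 and D.4 each call has a *level*, and the answer formula at level $k$ involves no $u_j$ with $j>k$. The level itself depends on all the directions, so it could leak information. The following device deals with this.

A *script* lists the round times, and the level and sample label of every call. The number of scripts is finite and independent of $d$. Draw the seed, the directions and $T$ samples per client in advance. In the *scripted run*, the protocol chooses its query points as usual, but round times, labels and answer formulas follow the script. The protocol's maps are extended arbitrarily to histories that cannot occur.

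In a scripted run, the calls visible to each client and their levels are deterministic. The true run coincides with the scripted run of its own script.

We write *w.h.p.* for "with probability tending to one as $d\to\infty$, uniformly over protocols". By a union bound, a property that holds w.h.p. for each call of each scripted run holds w.h.p. for all calls of the true run.

Let $\bar k$ be the highest level in a run. In a scripted run, $\hat z$ depends on the directions only through $u_1,\dots,u_{\bar k}$. Both choices of $q$ below satisfy $q^{2\kappa}\le\frac12$. Apply Lemma 8 with $y=\hat z-y_{\bar k}$ and $\zeta=z^*-y_{\bar k}$. It shows that w.h.p., whenever $\bar k\le K-\kappa$,

$$\|\hat z-z^*\|^2\ge\frac12\sum_{j=\bar k+1}^Ka_j^2\ge\frac\Delta8q^{2\bar k}.\tag{10}$$

Our random instances will satisfy Assumption 3 w.h.p. Choose $d$ so that all the required events hold together with probability at least $\frac34$. On a valid instance, the actual number of rounds $N'$ exceeds $2N$ with probability at most $\frac12$, by Markov's inequality. So with probability at least $\frac14$, all the events hold and $N'\le2N$. If this forces $\bar k\le k_0$ for some deterministic $k_0$, and also $\bar k\le K-\kappa$, then averaging (10) over the instances gives

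$$\mathcal E(N,T)\ge\frac\Delta{32}q^{2k_0}.\tag{11}$$

### D.3. The three terms involving $T$

Take $q^2=1-64/\kappa$, $K=T+\lceil\kappa\rceil$ and $m=L/\ell$. Let the $u_j$ be independent $\mathcal N(0,I/d)$ vectors. Call $k\in\{1,\dots,K-1\}$ *admissible at $z$* if

$$\langle z-y_k,z-z^*\rangle\ge\tfrac14\big(\|z-y_k\|^2+a_k^2\big).$$

The level of $z$ is the least admissible index, or $K$ if there is none.

A sample consists of independent $\mathcal N(0,I/d)$ vectors $\xi^1,\dots,\xi^{K-1}$, together with $\xi^K=0$. At a point of level $k$, every client has

$$f(z)=\frac\ell4(z-y_k),\qquad g(z;\xi)=\frac\ell4\big(z-y_k+\sqrt m\,a_k\xi^k\big).$$

*Validity.* W.h.p., $\|z^*\|^2\le\Delta$ and, for all $k$,
$$\|z^*-y_k\|^2\le\frac{2a_k^2}{1-q^2}=\frac{\kappa a_k^2}{32}.$$
The point $z^*$ has level $K$, so $g(z^*;\xi)=0$. At level $K$ we have $g=f=\frac\ell4(z-z^*)$, and (3) and (4) hold.

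At level $k<K$, admissibility gives $D(z)\ge\frac\ell{16}(\|z-y_k\|^2+a_k^2)$. Therefore

$$\begin{aligned}\mu\|z-z^*\|^2&\le2\mu\|z-y_k\|^2+\tfrac\ell{16}a_k^2\le D(z),\\\|f(z)\|^2&=\tfrac{\ell^2}{16}\|z-y_k\|^2\le\ell D(z),\\\mathbb E\|g(z;\xi)\|^2&=\tfrac{\ell^2}{16}\big(\|z-y_k\|^2+ma_k^2\big)\le LD(z).\end{aligned}$$

**Lemma 9** *W.h.p., the following holds for every call and every $1\le k<K$. If all visible calls have level at most $k$, and at most $m$ of them have level $k$, then the call has level at most $k$.*

**Proof** Fix a script and a call that satisfies the hypothesis. Let $z$ be its query in the scripted run. Then $z$ is determined by:

- the seed and $u_1,\dots,u_{k-1}$;
- the sample components $\xi^j$ with $j<k$;
- the vectors $u_k-\sqrt m\,\xi^k$ for a fixed set of $m'\le m$ distinct samples.

Given these data, $u_k$ is Gaussian with covariance $(1+m'/m)^{-1}I/d\succeq I/(2d)$. Apply Lemma 8 after subtracting the conditional mean of $y_k$. It gives $\|z-y_k\|^2\ge\frac25a_k^2$ w.h.p.

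The Gaussian vector $z^*-y_k$ is independent of $z-y_k$. A second use of Lemma 8 then gives $|\langle z-y_k,z^*-y_k\rangle|\le\frac18\|z-y_k\|^2$ w.h.p. Hence

$$\langle z-y_k,z-z^*\rangle\ge\tfrac78\|z-y_k\|^2\ge\tfrac14\big(\|z-y_k\|^2+a_k^2\big).$$

So $k$ is admissible at $z$. By D.2 the same holds in the true run, where it implies that the level is at most $k$. ■

On the event of Lemma 9 we obtain three bounds on $\bar k$.

1. A call exceeds the highest visible level by at most one. Hence $\bar k\le T$.
2. For $1\le j<\bar k$, an earliest call of level above $j$ sees more than $m$ calls of level $j$. Hence $(\bar k-1)m\le nT$.
3. The rounds split the run into $N'+1$ periods. Suppose a period of $t$ iterations begins with highest level $j_0$ (zero for the first period), and some client reaches level $j_1$ during it. For $j_0<j<j_1$, its first call above level $j$ sees more than $m$ calls of level $j$. All of these are its own calls from this period. Hence $j_1-j_0\le1+t/m$, and summing over periods gives $\bar k\le N'+1+T/m$.

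Since $\kappa\ge324$, we have $q^2\ge e^{-128/\kappa}$. Using $m\kappa=L/\mu$, (11) yields

$$\mathcal E(N,T)\ge\frac\Delta{32e}\exp\Big(-256\min\Big\{\frac T\kappa,\ \frac{n\mu T}L,\ \frac N\kappa+\frac{\mu T}L\Big\}\Big).\tag{12}$$

### D.4. The term $N/\sqrt\kappa$

We use the alternating quadratic chain of Arjevani and Shamir [1], truncated so that D.2 applies.

Take $q=1-9/\sqrt\kappa\ge\frac12$, $K=\lceil2N\rceil+2+\lceil\kappa\rceil$ and $\lambda=4\mu q/(1-q)^2$. Let $(u_j)$ be a uniformly random orthonormal system. Set $b_j=u_j-u_{j+1}$ for $j<K$, and $b_K=\sqrt{1-q}\,u_K$. For a parity $\pi\in\{0,1\}$ and $1\le k\le K+1$, define

$$A_\pi^{(k)}=2\mu I+\lambda\sum_{j<k,\ j\equiv\pi\ (\mathrm{mod}\ 2)}b_jb_j^\top,\qquad A_\pi=A_\pi^{(K+1)}.$$

Vectors $b_j$ of equal parity are orthogonal, so $2\mu I\preceq A_\pi\preceq(2\mu+2\lambda)I\preceq\frac\ell9I$.

For $2\le j\le K$, the coefficient of $u_j$ in $(A_0+A_1)z^*$ is $a_j\big(4\mu+\lambda(2-q-q^{-1})\big)=0$. Thus $(A_0+A_1)z^*=2\rho u_1$ for a deterministic number $\rho$.

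For parity $\pi$, the level of $z$ is the least $k\ge1$ with
$$\|(A_\pi-A_\pi^{(k)})z\|\le\mu\|z-z^*\|.$$
At that level set $\phi_\pi(z)=A_\pi^{(k)}z-\rho u_1$. Give $\phi_1$ to $\lceil n/2\rceil$ clients. Give the other clients $\phi_0$ multiplied by $\lceil n/2\rceil/\lfloor n/2\rfloor\in[1,2]$. All oracles are exact.

*Validity.* We have $\|z^*\|^2\le\Delta$ and $\phi_\pi(z^*)=A_\pi z^*-\rho u_1$, so the client operators sum to zero at $z^*$.

Let $x=z-z^*$. The vector $\phi_\pi(z)-\phi_\pi(z^*)$ differs from $A_\pi x$ by at most $\mu\|x\|$. Hence $D_\pi=\langle\phi_\pi(z)-\phi_\pi(z^*),x\rangle$ satisfies

$$D_\pi\ge\tfrac12x^\top A_\pi x\ge\mu\|x\|^2,\qquad\|\phi_\pi(z)-\phi_\pi(z^*)\|^2\le\tfrac94\|A_\pi x\|^2\le\tfrac\ell2D_\pi.$$

After multiplication by a factor in $[1,2]$, conditions (3) and (4) hold.

*Progress.* Consider a scripted call by a client of parity $\pi$. Suppose all visible levels are at most $k$, where $1\le k<K$ and $k\not\equiv\pi$. Its query $z$ depends only on the seed and $u_1,\dots,u_k$. The matrix $A_\pi-A_\pi^{(k)}$ involves only directions $u_j$ with $j>k$.

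For any fixed $\varepsilon>0$, Lemma 8 gives, w.h.p.,
$$\|(A_\pi-A_\pi^{(k)})z\|\le\varepsilon\|z\|\qquad\text{and}\qquad\|z-z^*\|\ge a_K/2.$$
The second bound implies $\|z\|\le(1+2\sqrt\Delta/a_K)\|z-z^*\|$. Taking $\varepsilon$ small and using D.2, w.h.p. every such call in the true run has level at most $k$.

Suppose all levels at the start of a period are at most $j$, where $1\le j\le K-2$. Throughout that period, each client stays at or below whichever of $j$ and $j+1$ differs from its own parity. Therefore $N'\le2N$ implies $\bar k\le N'+2$. Since $q\ge e^{-18/\sqrt\kappa}$, (11) gives

$$\mathcal E(N,T)\ge\frac\Delta{32e^4}\,e^{-72N/\sqrt\kappa}.\tag{13}$$

### D.5. The statistical term

This part is the classical Gaussian location bound. Assume $\sigma>0$, and fix $\varepsilon\in(0,1)$. Let $z^*\sim\mathcal N(0,(1-\varepsilon)\Delta I/d)$ and $g_i(z;\xi)=\mu(z-z^*)+\sigma\xi$, with $\xi\sim\mathcal N(0,I/d)$. This instance is valid w.h.p.

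The output is determined by the seed and $nT$ vectors of the form $z^*-\sigma\xi/\mu$. Given these, $z^*$ is Gaussian with covariance $s^2I/d$, where
$$s^{-2}=\frac1{(1-\varepsilon)\Delta}+\frac{n\mu^2T}{\sigma^2}.$$
By Lemma 8, $\|\hat z-z^*\|^2\ge(1-\varepsilon)s^2$ w.h.p. Letting $d\to\infty$ and then $\varepsilon\to0$ gives

$$\mathcal E(N,T)\ge\Big(\frac1\Delta+\frac{n\mu^2T}{\sigma^2}\Big)^{-1}\ge\frac\Sigma2.\tag{14}$$

This proves the last assertion of Theorem 4. Together, (12)–(14) prove its lower bound. ■

## Appendix E. Proof of Proposition 5

**Proof** Assume $\sigma>0$. Use the operator $f$ of D.3, with $\Delta$ replaced by $\Delta'=\min\{\Delta,\sigma^2/(\mu^2T)\}$. Take the oracle $g(z;\xi)=f(z)+\sigma\xi$, with $\xi\sim\mathcal N(0,I/d)$. Assumption 3 holds w.h.p., because the noise cancels in (4).

Set $m=16\sigma^2/(\ell a_1)^2$. Since $a_1^2=32\Delta'/\kappa$, we have $m\ge T/(2\kappa)$.

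Given $u_1,\dots,u_{k-1}$, a scripted answer of level $k$ reveals only $u_k-\frac{4\sigma}{\ell a_k}\xi$, and $\frac{4\sigma}{\ell a_k}\ge\sqrt m$. No sample is reused, so this noise is independent of the noise in every other call. The proof of Lemma 9 therefore applies with this value of $m$.

The first and third bounds after that lemma give $\bar k\le\min\{T,\ N'+1+2\kappa\}$. The claim follows from (11). ■
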